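# Unilateral Certified Unlearning in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified unlearning in gossip networks usually asks every client to act on a deletion request. We ask whether the requester can do the job alone, by changing only its own messages while everyone else keeps training. Consider decentralized gradient descent with step size $\gamma$ on $\lambda$-strongly convex, $\mu$-smooth losses. Let $\kappa=\mu/\lambda$, and let $\tau$ be the relaxation time of the network. Deleting the data and waiting takes about $1/(\gamma\lambda)$ rounds. We show that the power of a lone requester changes abruptly near $\gamma=1/(\mu\tau)$. When $\gamma$ is below this value by any fixed power of $\kappa$ and a logarithmic factor, the requester can restore every local model to its retrained value, to any accuracy, in $\widetilde O(\tau\sqrt\kappa)$ rounds. It needs no Hessians or training history. This is optimal up to logarithms among strategies with polynomially bounded messages. Above the threshold there are two-dimensional instances on which no strategy improves the rate of waiting by more than a constant factor, even with unbounded messages and knowledge of all data.

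**Index Terms:** Machine Unlearning, Decentralized Learning, Round Complexity

## I. Introduction

In decentralized federated learning, each client repeatedly averages its model with those of its neighbors. One client's data therefore ends up in all $N$ local models. Wu et al. [1] remove it by having the requester compute a Newton correction and flood it through the network. Every client then adds a $1/N$ share to its model.

That design depends on all peers honoring the request, and it tells them who made it. It also suggests a way around both issues. Mixing preserves the mean, so the requester could add the whole correction to its *own* model and let ordinary gossip hand out the $1/N$ shares. This leads to our question:

> Can a client take its influence back from a network that does not cooperate, and how many rounds does that take?

We call this *unilateral unlearning*. It faces three difficulties.

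**(1) Unknown target.** The retrained models depend on losses that the requester never sees. They also differ from one another, so a common shift does not reach them in general.

**(2) Distorted access.** Whatever the requester sends or hears passes through its peers' nonlinear updates.

**(3) Irreversibility.** Influence that entered through one client need not be removable through that client.

**Our Contributions.** Let $\Lambda=\ln(3+N/(\gamma\lambda))$.

- **An algorithm for every network (Theorem 1).** Fix any $b>0$. If $\gamma\mu\tau\Lambda^2\le c_b\kappa^{-b}$, the requester alone achieves certified unlearning of the whole tuple of models in $\widetilde O(\tau\sqrt\kappa)$ rounds. Waiting takes order $1/(\gamma\lambda)\ge\tau\kappa$ rounds. The request may have any size, and the noise may be arbitrarily small.
- **A matching lower bound (Theorem 2).** On the ring, every randomized strategy with polynomially bounded messages needs $\widetilde\Omega(\tau\sqrt\kappa)$ rounds. This exceeds the usual decentralized lower bound $\sqrt{\tau\kappa}$ by a factor $\sqrt\tau$, up to logarithms.
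- **An impossibility result for larger steps (Theorem 3).** There are networks with $\gamma\mu\tau\le275$ on which every strategy needs order $1/(\gamma\lambda)$ rounds. On these networks, training with a smaller step makes unilateral unlearning faster by a factor $\kappa^{1/2-o(1)}$.

Our results concern full local gradients and requests made after training has converged. The analysis in [1] likewise starts from an exact minimizer.

## II. Related Work

**Machine unlearning.** Certified removal by a Newton step and noise is due to Guo et al. [2] and Sekhari et al. [3]. Neel et al. [4] instead continue gradient descent on the retained data. The decentralized version of their method is our waiting baseline.

**Federated and decentralized unlearning.** Halimi et al. [5] let the departing client compute an unlearned model, but rely on a server and give no certificate. PDUDT [6] uses stored gradients, TRACE-DU [7] uses checkpoints, and [1] uses a broadcast.

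The closest work in motivation is RR-DU [8], where only the requester takes corrective steps. There a single model travels along a random walk, so the requester holds the only copy whenever it acts. Under gossip there are $N$ copies, and the requester can write to just one. We know of no earlier bounds on the optimal number of rounds in this setting.

**Steering by one agent.** A single adversarial node can control the limit of distributed optimization [9]. Scaling an update by the number of clients is the model-replacement idea of [10]. In both works the attacker knows its target. Theorem 3 builds on the eigenvector test for uncontrollability [11].

**Optimization tools.** We use the penalty view of decentralized gradient descent [12]. Our outer loop nests accelerated proximal steps, in the spirit of Catalyst [13]. Acceleration under relative gradient error is studied in [14]. We prove the version we need, which also allows an unknown change of coordinates. Theorem 2 uses the split chain of [15], [16] and the random rotations and flat regions of [17]. Its extra factor comes from forcing each link of the chain to be crossed by diffusion.

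## III. Problem Formulation

### A. Decentralized Learning

A *state* is a tuple $X=(x_1,\dots,x_N)$ of vectors in $\mathbb R^d$, with mean $\bar X$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of vectors and states, and $\|X\|_\infty=\max_i|x_i|$. The letter $C$ denotes absolute constants that may change from line to line.

**Assumption 1.** The mixing matrix $Q$ is nonnegative, symmetric and doubly stochastic. Its eigenvalues $\rho_1\ge\dots\ge\rho_N$ satisfy $\max\{|\rho_2|,|\rho_N|\}=1-1/\tau<1$.

**Assumption 2.** All local risks, before and after deletion, are $\lambda$-strongly convex and $\mu$-smooth on $\mathbb R^d$. The step size is stable: $\gamma(\mu+\lambda)\le1+\rho_N$.

Let $c$ be the requester. Write $f_i$ for the local risks after deletion and $f_c^{\rm old}$ for the requester's risk before it. An *ordinary round* is

$$x_{t+1,i}=\sum_jQ_{ij}x_{t,j}-\gamma\nabla f_i(x_{t,i}).\tag{1}$$

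Equivalently, $X_{t+1}=X_t-\gamma D(X_t)$, where $D=\nabla\Phi$ and

$$\Phi(X)=\frac1{2\gamma}\langle X,(I-Q)X\rangle+\sum_if_i(x_i).$$

Each round contracts the distance to the minimizer $X^\star$ of $\Phi$ by the factor $1-\gamma\lambda$. Thus $X^\star$ is the result of retraining.

The trained state $X_0$ is the corresponding minimizer with $f_c^{\rm old}$ in place of $f_c$. Hence $D(X_0)$ vanishes outside block $c$, and

$$\|X_0-X^\star\|\le\Gamma/\lambda,\qquad\Gamma:=|\nabla f_c(x_{0,c})-\nabla f_c^{\rm old}(x_{0,c})|.$$

The requester knows $\Gamma$. If it deletes $m$ of its $n$ samples, and sample gradients at $x_{0,c}$ have norm at most $L$, then $\Gamma\le2mL/n$.

### B. Unilateral Unlearning

Whenever models are published, each client adds independent $\mathcal N(0,\sigma^2I_d)$ noise. This happens with or without a deletion. Let $Z$ be a standard Gaussian state.

**Definition 1.** A *unilateral strategy* chooses the vector $x_{t,c}$ that $c$ sends in each round, using only its own data, the messages it has received, and private randomness. All other clients follow (1). The strategy is *$(\epsilon,\delta)$-certified in $T$ rounds* if, for every measurable $\mathcal W$,

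$$\mathbb P(X_T+\sigma Z\in\mathcal W)\le e^\epsilon\,\mathbb P(X^\star+\sigma Z\in\mathcal W)+\delta,$$

and the same holds with $X_T$ and $X^\star$ exchanged.

This is the joint guarantee of [1, Def. 1]. It covers the published models, not logs of past messages.

We also consider *rounding errors of size $\omega$*: after each round, an adversary may move each model by at most $\omega$.

## IV. Unilateral Unlearning Framework

### A. The Network as a Gradient Oracle

Let $M(y)$ minimize $\Phi$ among states with mean $y$, and put $\phi(y)=\Phi(M(y))/N$.

Partial minimization shows that $\phi$ is $\lambda$-strongly convex. Adding a common vector to all blocks leaves the penalty unchanged, so $\phi$ is $\mu$-smooth. Every block of $D(M(y))$ equals $\nabla\phi(y)$. The minimizer $y^\star$ of $\phi$ satisfies $M(y^\star)=X^\star$.

The requester therefore only has to minimize the $d$-dimensional function $\phi$. It can move the mean by about $u$ through a *push*, which adds $Nu$ to its own model. Once the push has spread, its own update direction $D(X)_c$ approximates $\nabla\phi$.

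The requester cannot see the mean $y$. It sees approximately $M(y)_c$. We show below that $y\mapsto M(y)_c$ has an inverse $\psi$, which is unknown to the requester.

**Definition 2.** An *$(a,\zeta)$-oracle* for a function $F$ returns, on input $z$, a vector within $a|\nabla F(\psi(z))|+\zeta$ of $\nabla F(\psi(z))$.

### B. Nested Acceleration

The distortion $\psi$ corrupts momentum. We therefore split the condition number into $r$ factors and accelerate over each one separately. Set

$$K=(64\kappa)^{1/r},\quad\nu_j=\frac\mu{K^j},\quad s=\sum_{j=1}^r\frac1{\nu_j},\quad\beta=\frac{\sqrt{K+1}-1}{\sqrt{K+1}+1}.$$

The integers $\ell,p,k$ are fixed in the proof of Theorem 1.

> **Algorithm 1** (run by $c$ alone, on its retained data, with accuracy $\eta$)
>
> $\mathrm{Probe}(z)$:
> 1. Repeat $p$ times: set $x_c\leftarrow x_c+N(z-x_c)$, then take part in $\ell$ ordinary rounds.
> 2. Return the vector $D(X)_c$ computed in the last round.
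>
> $\mathcal O_j(z)$ for $1\le j\le r$, where $\mathcal O_0=\mathrm{Probe}$:
> 1. Set $z_{-1}=z_0=z$.
> 2. For $i=0,\dots,k-1$, set $w_i=z_i+\beta(z_i-z_{i-1})$ and
> $$z_{i+1}=w_i-\frac{\mathcal O_{j-1}(w_i)+\nu_j(w_i-z)}{(K+1)\nu_j}.$$
> 3. Return $\nu_j(z-z_k)$.
>
> Main loop, repeated for $\lceil\log_2(\Gamma/(\lambda\eta))\rceil$ phases:
> 1. Take part in $\ell$ ordinary rounds, and set $z=x_c$.
> 2. Call $\mathrm{Probe}(z-s\,\mathcal O_r(z))$.

### C. Comparisons to Previous Work

**1. Participation.** In [1], every client forwards and applies a correction. Here no other client changes its code or receives a request. The requester needs only $N,\gamma,\lambda,\mu$ and an upper bound on $\tau$.

**2. Accuracy.** The noise in [1] is calibrated to a fixed residual of order $m^2/n^2$, derived for Lipschitz Hessians. A common correction also leaves every difference $x_i-x_j$ unchanged. Algorithm 1 brings each client within any chosen $\eta$ of its own retrained model.

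**3. Storage.** The requester keeps $O(r)$ vectors. It stores no curvature matrix [1], gradient history [6] or checkpoints [7].

## V. Theoretical Results

### A. Small Steps: Upper Bound

Let $\ell_0=\lceil\tau\ln(e\sqrt N)\rceil$. Throughout this subsection, $\ell\ge\ell_0$ and $\alpha$ satisfy

$$\gamma\mu\ell\le\alpha\le1/100.$$

For a state $U$, let $U^\perp$ be $U$ with its mean subtracted from every block. Define the seminorm

$$[U]=\sup_{t\in\mathbb N_0}e^{t/\ell_0}\|Q^tU^\perp\|_\infty.$$

The matrix $Q$ does not increase $\|\cdot\|_\infty$. Moreover,

$$\|Q^{\ell_0}U^\perp\|_\infty\le e^{-\ell_0/\tau}\sqrt N\,\|U^\perp\|_\infty\le e^{-1}\|U^\perp\|_\infty.$$

It follows that

$$\|U^\perp\|_\infty\le[U]\le6\|U\|_\infty,\qquad[QU]\le\Big(1-\frac1{2\ell_0}\Big)[U].\tag{2}$$

One round is $(1+\gamma\mu)$-Lipschitz in both $\|\cdot\|_\infty$ and $\|U\|_1:=\frac1N\sum_i|u_i|$. So any sequence of at most $\ell$ rounds is $2$-Lipschitz in both norms.

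**Lemma 1.** Without rounding errors, the following hold.

(a) For all states $X,Y$,
$$[X-Y]\le14\alpha\big(|\bar X-\bar Y|+[D(X)-D(Y)]/\mu\big).$$

(b) Along ordinary rounds from any state, the gradients $D_t$ of $\Phi$ satisfy
$$[D_t]\le28\alpha|\bar D_t|+e^{-t/(4\ell_0)}[D_0].$$

(c) Add $Nu$ to block $c$ of $X$ and run at most $\ell$ ordinary rounds. The resulting mean is within $2\alpha(|u|+\|D(X)\|_\infty/\mu)$ of $\bar X+u$.

*Proof.* (a) Let $U=X-Y$. Then $(I-Q)U=\gamma(D(X)-D(Y))-\gamma V$, where $\|V\|_\infty\le\mu(|\bar U|+[U])$. By (2),

$$[U]\le2\ell_0[(I-Q)U]\le\frac{2\alpha}\mu[D(X)-D(Y)]+12\alpha(|\bar U|+[U]).$$

Rearranging gives (a).

(b) Put $a_t=[D_t]$, $b_t=|\bar D_t|$ and $\theta=28\alpha\le1$. We have $D_{t+1}=QD_t+V_t$ with $\|V_t\|_\infty\le\gamma\mu\|D_t\|_\infty\le\gamma\mu(a_t+b_t)$. Since $7\gamma\mu\le\theta/(4\ell_0)$,

$$a_{t+1}-\theta b_{t+1}\le\Big(1-\frac1{2\ell_0}\Big)a_t-\theta b_t+7\gamma\mu(a_t+b_t)\le\Big(1-\frac1{4\ell_0}\Big)(a_t-\theta b_t).$$

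Iterating gives (b).

(c) Without the push, $\|D_t\|_\infty\le2\|D(X)\|_\infty$, so the mean moves by at most $2\gamma\ell\|D(X)\|_\infty$. The difference $U_t$ between the pushed and unpushed runs has $\bar U_0=u$ and $\|U_t\|_1\le2|u|$. Mixing preserves means, so $\bar U_t$ changes by at most $2\gamma\mu|u|$ per round. ∎

Apply (a) to $M(y)$ and $M(y')$, where $[D]=0$. It shows that $y\mapsto M(y)_c-y$ is $14\alpha$-Lipschitz. By the contraction principle $\psi$ exists, and

$$\psi-\mathrm{id}\text{ is }17\alpha\text{-Lipschitz},\qquad\|M(y)-M(y')\|_\infty\le2|y-y'|.\tag{3}$$

Next apply (a) to $X$ and $M(\bar X)$. Since $\overline{D(X)}=\frac1N\sum_i\nabla f_i(x_i)$, we get

$$\|X-M(\bar X)\|_\infty\le\frac{14\alpha}\mu[D(X)],\qquad\max_i|D(X)_i-\nabla\phi(\bar X)|\le2[D(X)].\tag{4}$$

Fix radii $R>0$ and $\varrho\ge3R$, and put $\zeta=\alpha\lambda R$. Call a state $X$ *settled* if

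$$[D(X)]\le56\alpha|\nabla\phi(\bar X)|+\zeta\quad\text{and}\quad|\bar X-y^\star|\le2\varrho.\tag{5}$$

**Lemma 2.** There is an absolute constant $C_1\ge100$ with the following property. Suppose that

$$\alpha\le\frac1{C_1},\quad\ell\ge C_1\ell_0\ln\frac{N\varrho}{\gamma\zeta},\quad p\ge\log_2\frac{3\mu\varrho}\zeta,\quad\omega\le\gamma^2\mu\zeta.$$

(a) If $\|X-X^\star\|_\infty\le R$, then after $\ell$ ordinary rounds the state is settled and within $3R$ of $X^\star$ in $\|\cdot\|_\infty$.

(b) Call $\mathrm{Probe}(z)$ from a settled state, where $|\psi(z)-y^\star|\le\varrho$. Let $g=\nabla\phi(\psi(z))$. The output is within $C_1(\alpha|g|+\zeta)$ of $g$. The final state $X$ is settled, and
$$\|X-M(\psi(z))\|_\infty\le C_1(\alpha|g|+\zeta)/\mu.$$
All intermediate states are within $20N\varrho$ of $X^\star$ in $\|\cdot\|_\infty$.

*Proof.* We first claim that $\ell-1$ or $\ell$ rounds, started within $9N\varrho$ of $X^\star$, establish the first inequality in (5).

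The map $D$ is $(3/\gamma)$-Lipschitz in $\|\cdot\|_\infty$, so initially $[D]\le CN\varrho/\gamma$. By Lemma 1(b), the exact run ends with $[D]\le28\alpha|\bar D|+\zeta/4$. Rounding moves the final state by at most $2\ell\omega\le2\alpha\gamma\zeta$, and hence moves $D$ by at most $6\alpha\zeta$. The actual run therefore ends with $[D]\le28\alpha|\bar D|+\zeta/2$. Substituting $|\bar D|\le|\nabla\phi(\bar X)|+2[D]$ from (4) proves the claim.

Part (a) follows, since the final distance is at most $2R+2\alpha\gamma\zeta\le3R$.

For (b), consider one repetition from a settled state $X$. Let

$$\Delta=|\bar X-\psi(z)|\le3\varrho,\qquad S=\Delta+(|g|+\zeta)/\mu\le5\varrho.$$

By (4) and (5), both $[D(X)]$ and $\|D(X)\|_\infty$ are at most $C\mu S$. The push uses $u=z-x_c=M(\psi(z))_c-x_c$. By (3) and (4),

$$|u-(\psi(z)-\bar X)|\le C\alpha S.$$

For large $C_1$ this gives $|u|\le4\varrho$. The same estimates give $\|X-X^\star\|_\infty\le5\varrho$. The pushed state is thus within $9N\varrho$ of $X^\star$, and the following $\ell$ states are within $20N\varrho$.

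By Lemma 1(c) and the rounding bound, the value of $\Delta$ after $\ell-1$ or $\ell$ rounds satisfies

$$\Delta^+\le C\alpha S\le\min\big\{\varrho,\ \Delta/2+C\alpha(|g|+\zeta)/\mu\big\}.$$

With the claim, this shows that both of those states are settled. After $p$ repetitions, $\mu\Delta\le\zeta+C\alpha(|g|+\zeta)$. The stated bounds now follow from (3), (4) and (5). ∎

The next lemma analyzes one level of the recursion. For convex $F$, its Moreau envelope with weight $\nu$ is

$$F^+(b)=\min_y\Big\{F(y)+\frac\nu2|y-b|^2\Big\}.$$

We use the following standard facts [18]. The envelope is convex and $\nu$-smooth and has the same minimizers as $F$. Its gradient is $\nu(b-o)$, where $o$ attains the minimum. The proximal map $b\mapsto o$ is nonexpansive. Composing envelopes adds the reciprocals of their weights.

**Lemma 3.** There is an absolute constant $C_2\ge1$ with the following property. Let $K\ge4$, and let $F$ be convex and $K\nu$-smooth with minimizer $y^\star$. Suppose $\psi-\mathrm{id}$ is $a$-Lipschitz, $a\le1/(C_2\sqrt K)$, and $k\ge C_2\sqrt K\ln(K/a)$.

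Then for any $\zeta'\ge0$, one level of Algorithm 1 with weight $\nu$ turns an $(a,\zeta')$-oracle for $F$ into a $(C_2a,C_2\zeta')$-oracle for $F^+$. On input $z$, it uses the given oracle only at points $w$ with

$$|\psi(w)-y^\star|\le C_2\big(\sqrt K\,|\psi(z)-y^\star|+\zeta'/\nu\big).$$

*Proof.* Let $P=K+1$, $b=\psi(z)$ and $G(y)=F(y)+\frac\nu2|y-b|^2$. Then $G$ is $\nu$-strongly convex and $P\nu$-smooth. Let $o$ be its minimizer and $g=\nu(b-o)=\nabla F^+(b)$. Put $y_i=\psi(z_i)$ and $\tilde y_i=y_i+\beta(y_i-y_{i-1})$, and define

$$E_i^2=\frac2\nu\big(G(y_i)-G(o)\big)+\big|y_{i-1}+\sqrt P(y_i-y_{i-1})-o\big|^2.$$

We use the standard one-step estimate for Nesterov's method [19, Ch. 4]. For arbitrary $y_{i-1},y_i$, the exact step $y_{i+1}=\tilde y_i-\nabla G(\tilde y_i)/(P\nu)$ gives $E_{i+1}^2\le(1-P^{-1/2})E_i^2$.

We bound the deviation from this step. The definition of $E_i$ gives

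$$|y_i-o|\le E_i,\qquad|y_i-y_{i-1}|\le4E_i/\sqrt P,\qquad|\nabla G(y_i)|\le\nu\sqrt P\,E_i.$$

Since $\psi-\mathrm{id}$ is $a$-Lipschitz, $|\psi(w_i)-\tilde y_i|\le CaE_i/\sqrt P$. Hence $|\psi(w_i)-o|\le CE_i$ and $|\nabla G(\psi(w_i))|\le C\nu\sqrt PE_i$. It follows that both $\nu|\psi(w_i)-b|$ and $|\nabla F(\psi(w_i))|$ are at most $C\nu\sqrt PE_i+|g|$.

The numerator in the update of $z_{i+1}$ therefore differs from $\nabla G(\psi(w_i))$ by at most $Ca(\nu\sqrt PE_i+|g|)+\zeta'$. Applying $\psi$ changes the step by at most $a$ times its length. The exact gradient step is nonexpansive. So $y_{i+1}$ differs from the exact step by at most

$$CaE_i/\sqrt P+C(a|g|+\zeta')/(P\nu).$$

As a function of $y_{i+1}$, the quantity $E_{i+1}$ is $\sqrt{2P}$-Lipschitz, because $|\nabla G|^2\le2P\nu(G-G(o))$. Thus

$$E_{i+1}\le\Big(1-\frac1{2\sqrt P}+Ca\Big)E_i+\frac{C(a|g|+\zeta')}{\nu\sqrt P}.$$

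For large $C_2$ we have $Ca\le1/(4\sqrt P)$. Since $\nu E_0\le\sqrt{P+1}\,|g|$,

$$\nu E_i\le e^{-i/(4\sqrt P)}\sqrt{P+1}\,|g|+C(a|g|+\zeta').$$

The output error is at most $\nu|y_k-o|+2a\nu|b-y_k|\le C(a|g|+\zeta')$.

Finally, $|o-y^\star|\le|b-y^\star|$ and $|g|\le2\nu|b-y^\star|$. Together with $|\psi(w_i)-o|\le CE_i$, this bounds the query points. The bound on $w_i$ uses only the answers to earlier queries. ∎

**Theorem 1.** There is an absolute constant $C$ such that the following holds. Let $1\le r\le\log_4(64\kappa)$ be an integer, let $0<\eta<\Gamma/\lambda$, and suppose

$$\gamma\mu\tau\Lambda^2\le C^{-r}\kappa^{-1/(2r)}.$$

Then Algorithm 1 reaches $\|X_T-X^\star\|_\infty\le\eta$ after

$$T\le\tau\sqrt\kappa\;\Lambda^2\,(C\ln2\kappa)^{r+1}\Big\lceil\log_2\frac\Gamma{\lambda\eta}\Big\rceil$$

rounds. It tolerates rounding errors of size $(\gamma\lambda)^3\eta$, and its messages stay within $N(2\kappa)^C\Gamma/\lambda$ of $x_{0,c}$.

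For any $\sigma>0$ and $\epsilon,\delta\in(0,1)$, it is $(\epsilon,\delta)$-certified whenever $\eta\le\epsilon\sigma/\sqrt{3N\ln(1.25/\delta)}$.

*Proof.* We show that a phase starting with $\|X-X^\star\|_\infty\le R$, where $R\ge\eta$, ends within $R/2$. The first phase has $R=\Gamma/\lambda$.

*Parameters.* Note that $K\ge4$. Set

$$\alpha=\big(10^4C_1C_2^r\sqrt K\big)^{-1},\qquad\varrho=4\big(2C_2\sqrt K\big)^rR.$$

Both $1/\alpha$ and $\varrho/R$ are $(2\kappa)^{O(1)}$, and $\kappa\le1/(\gamma\lambda)$. So the lower bounds on $\ell,p,k$ in Lemmas 2 and 3 can be met, for all $a\ge\alpha$ and independently of $R$, with

$$\ell=O(\tau\Lambda^2),\qquad p=O(\ln2\kappa),\qquad k=O(\sqrt K\ln2\kappa).$$

The hypothesis on $\gamma$ gives $\gamma\mu\ell\le\alpha$. In particular $\alpha\ge\gamma\mu$, so $(\gamma\lambda)^3\eta\le\gamma^2\mu\zeta$.

*The oracles.* After the first $\ell$ rounds the state is settled. Since $\psi(x_c^\star)=y^\star$, the point $b=\psi(z)$ satisfies $|b-y^\star|\le4R$.

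Let $F_0=\phi$, and let $F_j$ be the envelope of $F_{j-1}$ with weight $\nu_j$. Put $a_j=C_1C_2^j\alpha\le10^{-4}$. By Lemmas 2 and 3, $\mathcal O_j$ is an $(a_j,a_j\lambda R)$-oracle for $F_j$ at the points where it is called.

To check the range of those points, note that $a_j\lambda R/\nu_r\le R$ because $\nu_r=\lambda/64$. The query radius thus grows by a factor of at most $2C_2\sqrt K$ per level. Every call to Probe is therefore within the radius $\varrho$ required by Lemma 2.

*Contraction.* The function $F_r$ is the envelope of $\phi$ with weight $1/s$, and $64\le\lambda s\le128$. So $b-s\nabla F_r(b)$ is the proximal point of $b$. By strong convexity it lies within $4R/65$ of $y^\star$. Also $s|\nabla F_r(b)|\le4R$.

The oracle error and the distortion of $\psi$ add at most $140a_rR$. Hence

$$|\psi(z-s\,\mathcal O_r(z))-y^\star|\le R/10.$$

By Lemma 2(b) and (3), the final Probe leaves the state within $R/5+2C_1\alpha R\le R/2$ of $X^\star$.

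*Cost and certificate.* A phase takes $\ell+(k^r+1)p\ell$ rounds, and $K^{r/2}=8\sqrt\kappa$. This gives the bound on $T$. Lemma 2(b) bounds the messages.

Two Gaussians with covariance $\sigma^2I$ are $(\epsilon,\delta)$-indistinguishable if their means are less than $\epsilon\sigma/\sqrt{2\ln(1.25/\delta)}$ apart [20, Thm. A.1]. Apply this conditionally on $X_T$, using $\|X_T-X^\star\|\le\sqrt N\eta$. ∎

**Remark 1 (Choice of depth).** Every fixed $r$ gives $\widetilde O(\tau\sqrt\kappa)$ rounds. With $r=\lceil\sqrt{\ln\kappa}\rceil$, the step-size condition relaxes to $\gamma\mu\tau\Lambda^2\le e^{-O(\sqrt{\ln\kappa})}$. Each halving of the error then takes $\tau\Lambda^2\kappa^{1/2+o(1)}$ rounds.

### B. Small Steps: Lower Bound

Both lower bounds use the following test.

**Lemma 4.** Suppose a fixed unit state $V$ satisfies $\langle V,X_T-X^\star\rangle\ge4\sigma$ with probability at least $1/2$. Then the strategy is not $(1,0.1)$-certified in $T$ rounds.

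*Proof.* The half-space $\{X:\langle V,X-X^\star\rangle>2\sigma\}$ has probability at least $0.48$ after unlearning and at most $0.023$ after retraining. But $0.023e+0.1<0.48$. ∎

In both constructions, $f_c$ and $f_c^{\rm old}$ have the form $\frac\lambda2|x-\xi|^2$ up to constants. They therefore arise from deleting one of two samples. All losses have Lipschitz Hessians.

**Theorem 2.** Consider the ring on $N=5k$ clients with $Q_{ii}=1/2$ and $Q_{i,i\pm1}=1/4$. Let

$$\kappa\ge800,\qquad\gamma\mu\tau\le1,\qquad B\ge\Gamma/\lambda,\qquad\sigma\le\frac\Gamma{2\lambda N\sqrt\kappa}.$$

Take a randomized unilateral strategy whose messages stay within $B$ of the requester's trained model. In sufficiently large dimension:

(a) If it is $(1,0.1)$-certified in $T$ rounds on all instances with these parameters, then
$$T=\Omega\Big(\frac{\tau\sqrt\kappa}{\ln(\kappa NB\lambda/\Gamma)}\Big).$$

(b) If it must also tolerate rounding errors of size $\omega\in(0,B]$, the bound holds already for quadratic losses, with $\ln(B/\omega)$ added to the denominator.

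*Proof.* Here $\tau=1/\sin^2(\pi/N)$, which lies between $N^2/\pi^2$ and $N^2/4$.

*The instance.* Number the clients from $0$, and let $c=0$. Take the arcs $A_1=\{k,\dots,2k-1\}$ and $A_0=\{3k+1,\dots,4k\}$. The two arcs and $c$ are at pairwise distance at least $k$. Set

$$J=\big\lfloor\sqrt{\kappa/200}\big\rfloor\ge2,\qquad\bar u=\frac\Gamma{\lambda NJ},\qquad\theta=\frac{\bar u}{8\kappa\sqrt{NJ}}.$$

Define $h$ by $h(0)=h'(0)=0$ and $h''(u)=\min\{1,(|u|/\theta-1)_+\}$. It vanishes on $[-\theta,\theta]$, and $|h'(u)-u|\le2\theta$.

Draw a uniformly random orthonormal family $v_1,\dots,v_J$. Every client has the loss $\frac\lambda2|x|^2$. For $1\le j<J$, the clients in $A_{j\bmod2}$ also have the term

$$\frac\mu4\,h\big(\langle v_j-v_{j+1},x\rangle\big),$$

which we call *link $j$*. Links of equal parity act in orthogonal directions, so the losses are $\mu$-smooth.

Deletion adds $-\Gamma\langle v_1,x\rangle$ to the loss of $c$. Training started at zero stays at zero, so $X_0=0$ and the training history reveals nothing.

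*Step 1: the retrained models have a large $v_J$-component.* First replace $h(u)$ by $u^2/2$, and let $u_{ij}=\langle v_j,x_i^\star\rangle$. Then

$$(\mathcal L+\gamma\lambda I)u=\gamma\Gamma\,\mathbf e_{(c,1)}.$$

Here $\mathcal L$ is the Laplacian of $J$ copies of the ring with conductances $1/4$. Consecutive copies are joined by $k$ edges of conductance $\gamma\mu/4$. The maximum principle gives $u\ge0$, and summing the equations shows that $u$ has mean $\bar u$.

To send a unit flow between vertices of consecutive copies, spread it along one ring, split it evenly over the $k$ joining edges, and collect it along the other ring. Since $N^2\gamma\mu\le\pi^2$, its energy is at most

$$8N+\frac{20}{N\gamma\mu}\le\frac{100}{N\gamma\mu}.$$

By Thomson's principle and the triangle inequality, all effective resistances are at most $\mathcal R=100J/(N\gamma\mu)$.

Now $\mathcal Lu=\gamma\Gamma(\mathbf e_{(c,1)}-\lambda u/\Gamma)$, and $\lambda u/\Gamma$ is a probability vector. So up to a constant, $u$ is an average of potentials of currents of strength $\gamma\Gamma$ between pairs of vertices. Each such potential has range at most $\gamma\Gamma\mathcal R$. Hence

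$$\max u-\min u\le\gamma\Gamma\mathcal R=100J^2\bar u/\kappa\le\bar u/2.$$

Restoring $h$ changes each local gradient by at most $\mu\theta\sqrt J$. By strong convexity, $X^\star$ moves by at most $\kappa\theta\sqrt{NJ}\le\bar u/8$. For either version of the losses,

$$\langle v_J,x_i^\star\rangle\ge3\bar u/8\quad\text{for all }i.\tag{6}$$

*Step 2: each link costs a diffusion time.* Let $T_0=\lceil k^2/(2\ln(8B/\theta))\rceil$. Consider a modified run in which link $j$ is switched off in all rounds $t<jT_0$. We may assume the strategy clips its messages to norm $B$ in this run too. All models then have norm at most $B$, because for $i\ne c$ the map $x\mapsto x/2-\gamma\nabla f_i(x)$ is $\frac12$-Lipschitz and fixes zero.

Up to time $jT_0$, the modified run depends only on $v_1,\dots,v_j$ and the strategy's coins. Given these, $v_{j+1}$ is uniform on the unit sphere of a space of dimension $d-j$. For large $d$, Chebyshev's inequality and a union bound show that with probability at least $1/2$,

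$$|\langle v_{j+1},x_{t,c}\rangle|\le\theta/4\qquad(1\le j<J,\ t\le jT_0).$$

Assume this event. Before time $jT_0$ no active link involves $v_{j+1}$. At each $i\ne c$, that coordinate is updated with the nonnegative weights $\frac14,\frac12-\gamma\lambda,\frac14$. By induction,

$$|\langle v_{j+1},x_{t,i}\rangle|\le\theta/4\qquad\text{for all }i\text{ and }t\le jT_0.\tag{7}$$

Now let $i$ hold link $j$, and let $t<jT_0$. Up to time $(j-1)T_0$, the $v_j$-coordinate of every client other than $c$ is at most $\theta/4$ in absolute value. This follows from (7), or from $X_0=0$ when $j=1$.

From then until time $t$, that coordinate follows the same averaging rule, except at $c$ and on the other arc. Both are at distance at least $k$ from $i$. Unroll the rule as a lazy random walk of $t'<T_0$ steps, stopped at those clients. The maximal Azuma inequality gives

$$|\langle v_j,x_{t,i}\rangle|\le\theta/4+2Be^{-k^2/(2t')}\le\theta/2.$$

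So whenever link $j$ is switched off, its argument lies in $[-\theta,\theta]$, where its gradient is zero anyway. On our event, the modified run is therefore the true run.

*Step 3: conclusion.* Suppose $T\le(J-1)T_0$, and fix $i\ne c$. By (6) and (7),

$$\langle v_J,x_i^\star-x_{T,i}\rangle\ge\bar u/4\ge4\sigma$$

with probability at least $1/2$. This remains true for some fixed choice of $v_1,\dots,v_J$, and Lemma 4 rules out certification. Hence $T>(J-1)T_0$, which proves (a).

For (b), use the quadratic version and decrease $\theta$ to $\omega/\sqrt J$ if necessary. Its updates differ from those with $h$ by at most $\gamma\mu\theta\sqrt J\le\omega$. Rounding errors can therefore reproduce the run of Step 2, while (6) still holds. ∎

**Remark 2 (The price of acting alone).** Cooperating clients can run Nesterov's method on $\Phi$ in $\widetilde O((\gamma\lambda)^{-1/2})$ rounds. At $\gamma\mu\tau=1$ this is $\widetilde O(\sqrt{\tau\kappa})$. On the ring, acting alone with polynomially bounded messages thus costs a factor $\widetilde\Omega(N)$.

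### C. Large Steps: Irreversible Influence

We now build a network that acts as a one-way valve. It has a slowly decaying quantity that the requester can increase but cannot drain.

**Theorem 3.** Let $\kappa\ge22$ and $\gamma\mu\le1$. There is an instance with $d=2$, $N=O(\kappa)$, $\tau\le275/(\gamma\mu)$ and $X_0\ne X^\star$ on which every sequence of messages from $c$ leaves

$$\|X_T-X^\star\|_\infty\ge10^{-4}(1-2\gamma\lambda)^T\,\|X_0-X^\star\|_\infty\qquad\text{for all }T.$$

On this instance, every $(1,0.1)$-certified strategy needs

$$T\ge\frac1{3\gamma\lambda}\ln\frac{\|X_0-X^\star\|_\infty}{4\cdot10^4\,\sigma}.$$

*Proof.* Let $q=\gamma\mu/11\ge2\gamma\lambda$ and $n_0=\lceil2q/(\gamma\lambda)\rceil$.

*The network.* The clients are $c$, a gate $g$, four clients $a_\pm,b_\pm$, and $n_0$ *bulk* clients. The edges $cg$, $ga_\pm$, $a_+b_+$ and $a_-b_-$ have weight $q$. Each bulk client is joined to $b_+$, $b_-$ and every other bulk client with weight $q/n_0$.

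Let $\mathcal L$ be the weighted Laplacian and $Q=I-\mathcal L$. Weighted degrees are at most $3q$. So $Q$ is nonnegative, $Q\succeq\frac5{11}I$, and the step size is stable.

For $u\in\mathbb R^N$, let $u_\bullet$ be its bulk average and $\mathcal E=u^\top\mathcal Lu/q$. The bulk edges contribute $\sum_{\rm bulk}(u_i-u_\bullet)^2$ to $\mathcal E$. The edges from $b_\pm$ to the bulk contribute at least $(u_{b_\pm}-u_\bullet)^2$. Cauchy–Schwarz along a path of at most four steps then gives $(u_i-u_\bullet)^2\le4\mathcal E$ for each of the six other clients. Thus $\sum_i(u_i-u_\bullet)^2\le25\mathcal E$, and $\tau\le25/q$.

*A slow mode that vanishes at the requester.* Define a state $W$ by

$$w_c=w_g=0,\quad w_{a_\pm}=(\pm1,0),\quad w_{b_\pm}=(\pm3,3),\quad w_i=(0,16)\text{ in the bulk}.$$

Direct computation shows that $\mathcal LW$ vanishes at $c$ and $g$ and equals $\frac{13q}{8n_0}w_i$ in the bulk. At the other four clients it equals $-q\xi_i$, where

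$$\xi_{a_\pm}=(\pm1,3),\qquad\xi_{b_\pm}=(\mp5,10).$$

The products $\langle\xi_i,w_i\rangle$ are $1$ and $15$, respectively.

Put $\nu=\gamma\lambda+\frac{13q}{8n_0}$, so that $\gamma\lambda\le\nu\le2\gamma\lambda\le q$. At those four clients, define

$$\gamma H_i=\nu I+q\,\frac{\xi_i\xi_i^\top}{\langle\xi_i,w_i\rangle},$$

and let $H_i=\lambda I$ elsewhere. Then

$$(\mathcal LW)_i+\gamma H_iw_i=\nu w_i\quad\text{for every }i.\tag{8}$$

*The valve.* Fix any $\Delta>0$. Let $v=(-3,1)/\sqrt{10}$, which is orthogonal to $\xi_{a_+}$. Define $h$ by $h(0)=h'(0)=0$ and $h''(u)=\min\{1,8u_+/\Delta\}$, so that $0\le h'(u)\le u_+$.

Set $f_i(x)=\frac12x^\top H_ix$, and add $\frac q\gamma h(\langle v,x\rangle)$ to $f_{a_+}$. All Hessians lie between $\lambda I$ and $\gamma^{-1}(\nu+10q)I\preceq\mu I$. All gradients vanish at zero, so $X^\star=0$.

Let $s_t=\langle W,X_t\rangle$. Since $w_c=0$, equations (1) and (8) give, whatever $c$ sends,

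$$s_{t+1}=(1-\nu)s_t+\frac{3q}{\sqrt{10}}\,h'\big(\langle v,x_{t,a_+}\rangle\big)\ge(1-\nu)s_t.\tag{9}$$

*The deleted data makes $s_0$ large.* Put $x_{0,g}=\Delta v$, and let the models beyond the gate minimize $\Phi$ given this value. Choose $x_{0,c}$ to make the gate stationary. Then choose $f_c^{\rm old}$, equal to $f_c$ plus a linear term, to make $c$ stationary. By strict convexity, this $X_0$ is the trained state.

We have $\langle\nabla f_i(x),x\rangle\ge\lambda|x|^2$. Stationarity at $i\ne c$ therefore implies

$$\Big(\gamma\lambda+\sum_{j\ne i}Q_{ij}\Big)|x_{0,i}|\le\sum_{j\ne i}Q_{ij}|x_{0,j}|.$$

Let $m_a,m_b,m_\bullet$ be the largest norms among $a_\pm$, among $b_\pm$, and in the bulk. Using $n_0\gamma\lambda\ge2q$, we obtain

$$2m_\bullet\le m_b,\qquad2m_b\le m_a+m_\bullet,\qquad2m_a\le\Delta+m_b.$$

Hence $m_b\le\Delta/2$ and $m_a\le3\Delta/4$. The gate's equation then gives $|x_{0,c}|\le5\Delta$, so $\|X_0\|_\infty\le5\Delta$.

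Let $u=\langle v,x_{0,a_+}\rangle$. Projecting the equation of $a_+$ onto $v$ gives

$$(2q+\nu)u+qh'(u)=q\big(\Delta+\langle v,x_{0,b_+}\rangle\big)\ge q\Delta/2.$$

So $u\ge\Delta/8$ and $h'(u)\ge\Delta/16$. The identity in (9) also holds before deletion, when $X_0$ is a fixed point. It yields $\nu s_0\ge q\Delta/17$, and so $s_0\ge q\Delta/(34\gamma\lambda)$.

*Conclusion.* We have $\sum_i|w_i|\le16n_0+11\le46q/(\gamma\lambda)$. By (9),

$$\frac{s_T}{\sum_i|w_i|}\ge\frac\Delta{1564}(1-2\gamma\lambda)^T\ge10^{-4}(1-2\gamma\lambda)^T\|X_0\|_\infty.$$

The left side is at most $\|X_T\|_\infty$, which proves the first claim. It is also at most $\langle W/\|W\|,X_T\rangle$. Lemma 4 and $1-2\gamma\lambda\ge e^{-3\gamma\lambda}$ prove the second. ∎

**Remark 3 (Smaller steps help).** Take this instance with $\gamma=1/\mu$, so that $\tau\le275$. Reaching a small relative error $\eta$ takes $\Omega(\kappa\ln(1/\eta))$ rounds. Now train the same losses on the same network with a step smaller by a factor $\kappa^{o(1)}$. By Remark 1, $\kappa^{1/2+o(1)}\ln(1/\eta)$ rounds suffice.

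**Remark 4 (Quadratic losses in exact arithmetic).** For quadratic losses with Hessians $H_i$, let $A=Q\otimes I-\gamma\,\mathrm{diag}(H_i)$. Then $X_0-X^\star=\gamma(I-A)^{-1}D(X_0)$. Let $\pi$ be a polynomial of degree $T$ with $\pi(1)=1$, and write $(\pi(z)-z^T)/(1-z)=\sum_{t<T}\pi_tz^t$. Then

$$\pi(A)(X_0-X^\star)=A^T(X_0-X^\star)+\sum_{t<T}\gamma\pi_tA^tD(X_0).$$

Since $D(X_0)$ is supported at $c$, the requester can realize the sum by pushes. A Chebyshev polynomial gives $\widetilde O((\gamma\lambda)^{-1/2})$ rounds, with messages that may be exponentially large. So Theorem 3 needs a non-quadratic loss, and Theorem 2(b) fails with exact, unbounded messages.

## VI. Conclusion

One client can erase its influence from a gossip network without help. Below the step size $1/(\mu\tau)$, by the margin stated in Theorem 1, the worst-case cost with polynomially bounded messages is $\widetilde\Theta(\tau\sqrt\kappa)$ rounds. A constant factor above that step size, waiting already has the optimal worst-case rate.

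Three questions remain open. The two regimes are separated by a factor $\kappa^{o(1)}\Lambda^2$ in the step size. We do not know whether Theorem 2(a) holds for unbounded messages. Finally, we cover stochastic gradients only when their noise fits within the rounding tolerance, which excludes ordinary minibatch training.
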